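# Sparsity Inflation in $\ell_0$-Constrained Quantile Regression: Algorithms and Matching Statistical Query Lower Bounds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for hard thresholding in quantile regression assume a sparse linear conditional quantile and a well-conditioned Hessian. We assume only $E|y|\le 1$ about the response, and ask how many of the $d$ covariates an efficient method must select to come within $\epsilon$ of the check risk of the best subset of size $s$. Known results give order $s/\epsilon^2$. For centered sub-Gaussian covariates whose projections have bounded densities, we give two algorithms that run in time polynomial in $d$ and $1/\epsilon$. One selects $O(s/\epsilon)$ covariates from $O(s\epsilon^{-2}\log(d/\epsilon))$ observations. The other selects $O(s\log^2(1/\epsilon))$ covariates from $\epsilon^{-O(1)}d\log d$ observations. For standard Gaussian covariates we find three regimes. Fix a small $\epsilon$, let $s\to\infty$ with $s^2\le d\le s^{O(1)}$, and take $s^\gamma$ observations. In time polynomial in $d$, the number selected can be made $O(s/\epsilon)$ for $1<\gamma<3/2$, $O(s\log^2(1/\epsilon))$ for $3/2<\gamma<2$, and $O(s\log(1/\epsilon))$ for $\gamma>2$. In each regime we prove a lower bound of the same order for statistical query algorithms, and a low-degree lower bound for the associated testing problem.

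**Keywords:** best subset selection; iterative hard thresholding; $\ell_0$ constraint; quantile regression; statistical query lower bound

**MSC:** 62J07; 68Q17; 90C26

## 1. Introduction

Quantile regression [1] fits a linear predictor under the check loss. When there are many covariates, a sparse fit can be sought with an $\ell_1$ penalty [2] or an $\ell_0$ constraint. The constraint has a target that makes sense for any distribution, namely the best predictor that uses $s$ covariates. Mixed integer programming can compute such fits [3,4], but without a polynomial bound on the running time.

Fast methods such as iterative hard thresholding (IHT) [5] come with guarantees once they may keep more than $s$ covariates. For smooth losses, a factor of the order of the squared restricted condition number suffices [6]. Wang, Lu and Lian [7] extended the analysis of IHT to non-smooth losses, and Zhao and Lian [8] carried it over to distributed quantile regression.

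The theorem in [8] assumes an exactly sparse linear conditional quantile. It needs the sparsity level to be inflated by a factor larger than $(C_2/C_1-1)^2/4$, where $C_1$ and $C_2$ bound the restricted eigenvalues of the population Hessian. This Hessian is weighted by the conditional error density. Even for independent Gaussian covariates it can be singular or undefined, and then the theorem gives nothing. The theorem also does not cover a true model with more covariates than the budget, a case simulated in Section 4.2 of [8].

*Literature Review on Sparse Approximation and Our Contribution*

Without curvature, the best general bound known to us is that of Shalev-Shwartz, Srebro and Zhang [9]. For a convex Lipschitz loss, order $\|\theta^*\|_1^2/\epsilon^2$ covariates suffice to come within $\epsilon$ of the risk of $\theta^*$. This is $s/\epsilon^2$ for an $s$-sparse vector of bounded length. Axiotis and Sviridenko [10] obtained an inflation that is linear in the condition number. Smoothing the check loss and adding a ridge term gives condition number $\epsilon^{-2}$, and hence $s/\epsilon^2$ again. For worst-case least squares, the linear dependence cannot be improved to a smaller power under a small-set expansion hypothesis [11]. That hardness comes from the design: with independent standardized covariates, least squares needs no inflation at all. This leads to the following question.

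> When the covariates are well behaved and the response is arbitrary, how many extra variables does the check loss force an efficient method to select?

We show that the factor $\epsilon^{-2}$ can be reduced to $\log^2(1/\epsilon)$ in polynomial time, for sub-Gaussian designs with bounded projected densities. For the standard Gaussian design we obtain the following picture, which holds for fixed small $\epsilon$, large $s$ and $s^2\le d\le s^{O(1)}$.

| Sample size $s^\gamma$ | Inflation attained in time polynomial in $d$ | Statistical query lower bound |
|---|---|---|
| $1<\gamma<3/2$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| $3/2<\gamma<2$ | $O(\log^2(1/\epsilon))$ | $\Omega(\log^2(1/\epsilon))$ |
| any fixed $\gamma>2$ | $O(\log(1/\epsilon))$ | $\Omega(\log(1/\epsilon))$ |

Exhaustive search needs no inflation in any of these regimes, so the cost is computational.

Several of our tools have precedents. We use convolution smoothing [12], randomized sparsification as in [9], and stages with shrinking radii and hard thresholding as in [13]. Our reweighting step is a soft form of the outlier removal in [14]. The idea of leaving unpenalized the few coordinates responsible for ill-conditioning comes from [15]; we select and count them differently, by a determinant argument. Searching a subspace found from low-order moments follows [16], and enlarging a working set until a potential stops increasing is related to [17].

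The lower bounds use hidden directions with matched moments [18] and the correlation arguments of [19,20]. A hidden sparse direction of small variance also underlies the hardness result of [21] for least squares with unknown covariance. The main new ingredients are the dichotomy in Lemma A3, which replaces restricted strong convexity, and the distributions of Section 4.

Section 2 describes the method and Section 3 states the results. Section 4 constructs the hard examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Background and Methodology

### 2.1. Best Subset Quantile Regression without a Model

We observe $N$ i.i.d. copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where $d\ge2$ and $Ex=0$. Fix $\tau\in(0,1)$ and $1\le s\le d$. With $\rho_\tau(t)=t(\tau-I\{t\le0\})$, put
$$\mathcal L(\mu,\theta)=E\rho_\tau(y-\mu-x^{\mathrm T}\theta),\qquad \mathcal L_s^*=\min_{\mu\in\mathbb R,\ \|\theta\|_0\le s}\mathcal L(\mu,\theta).$$
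A pair $(\mu,\theta)$ is *$\epsilon$-accurate* if $\mathcal L(\mu,\theta)\le\mathcal L_s^*+\epsilon$. Its *inflation* is $\|\theta\|_0/s$.

Since
$$\mathcal L(\mu,\theta)=\tfrac12E|y-\mu-x^{\mathrm T}\theta|+(\tau-\tfrac12)(Ey-\mu),\tag{1}$$
we can search over a grid of intercepts and work with the absolute loss. Absorbing the intercept into $y$, write
$$R(\theta)=E|y-x^{\mathrm T}\theta|,\qquad R_\sigma(\theta)=E\,\ell_\sigma(y-x^{\mathrm T}\theta),\qquad \ell_\sigma(t)=E|t+\sigma g|,$$
where $g\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$. The operator $P_s$ keeps the $s$ entries of largest magnitude. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors.

With the constant $K$ of Section 3, set
$$\tau_0=\min(\tau,1-\tau),\quad r_0=16K/\tau_0,\quad \Lambda=\log(1/\epsilon),\quad A=\lceil4K^2\Lambda\rceil^{1/2},\quad \kappa=e^3(1+2\pi K^2).$$

### 2.2. Multi-Stage Estimation

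The method works on a set $D$ of coordinates, and vectors in $\mathbb R^D$ are padded with zeros. It has an inflation parameter $q$. A stage has a radius $r$ and a bandwidth $\sigma=r/\sqrt q$.

A *state* is a pair $(S,\bar\theta)$, where $S\subset D$ and $\bar\theta\in\mathbb R^{D\setminus S}$ is $s$-sparse. Given a state, we compute an approximate minimizer $\hat\theta$ of the empirical version of $R_\sigma$ over
$$\mathcal C=\big\{\theta\in\mathbb R^D:\ \|\theta\|\le2r_0,\ \ \|\theta_{D\setminus S}-\bar\theta\|\le2r,\ \ \|\theta_{D\setminus S}-\bar\theta\|_1\le2\sqrt s\,r\big\}.\tag{2}$$
The state is dropped if no feasible point is found.

We then round $\hat\theta$. Let $m=\lceil64K^2sq\rceil$ and $\delta=2\sqrt s\,r/m$. Each entry of $\hat\theta_{D\setminus S}-\bar\theta$ is rounded, independently and without bias, to an adjacent multiple of $\delta$. Adding back $\hat\theta_S+\bar\theta$ gives a candidate $\tilde\theta$. The draw is discarded if more than $3m$ rounded entries are nonzero.

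The states of the next stage come from one of three rules. To describe them, put
$$t=(y-x^{\mathrm T}\hat\theta)/\sigma,\qquad \psi=2\Phi(t)-1,\qquad w=1-|\psi|.$$
Hats denote estimates, whose accuracy is specified in Appendix A.1.

**Rule 1** ($q=1/\epsilon$). The next state is $(\emptyset,P_s\hat\theta)$.

**Rule 2** ($q=(5120\kappa A^2)^2$). For a positive semidefinite matrix $\Gamma$ on $\mathbb R^D$, let
$$M=(I+\Gamma)^{-1},\qquad w_\Gamma=\frac{w}{1+x_D^{\mathrm T}\Gamma x_D/A^2},\qquad \Sigma_\Gamma=E[w_\Gamma x_Dx_D^{\mathrm T}],\qquad \alpha=Ew.$$

(a) Start with $\Gamma=0$. While some $v$ has $v^{\mathrm T}Mv=1$ and $v^{\mathrm T}\hat\Sigma_\Gamma v\le\hat\alpha/(16\kappa)$, replace $\Gamma$ by $\Gamma+\kappa vv^{\mathrm T}$. Make at most $A^2$ updates.

(b) Let $M^S$ be the Schur complement of $M$ on $D\setminus S$, obtained by eliminating $S$. Start with $S=\emptyset$. While some diagonal entry $M^S_{jj}$ is below $1-1/(12s)$, add $j$ to $S$.

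(c) Starting from zero, run $\lceil\log_2(10r_0/r)\rceil$ IHT steps
$$\bar\theta\leftarrow P_s\big(\bar\theta-M^S(\bar\theta-\hat\theta_{D\setminus S})\big).$$
The next state is $(S,\bar\theta)$.

The third rule is for $x\sim N(0,I_d)$. It uses the Hermite tensors of $x_D$:
$$H_0=1,\quad H_1=x_D,\quad (H_2)_{ij}=x_ix_j-I_{ij},\quad (H_3)_{ijk}=x_ix_jx_k-I_{ij}x_k-I_{ik}x_j-I_{jk}x_i.$$

**Rule 3** ($q=(280A)^2$). Let
$$f_1=\frac{\varphi(t)}{2(A+|t|)},\qquad f_2=\frac{tf_1}{A+|t|},\qquad Z_j=\big(f_2x_j,\ f_1(H_2)_{j\cdot},\ f_2(H_3)_{j\cdot\cdot}\big),\quad j\in D.$$
Let $W_{ij}=\langle EZ_i,EZ_j\rangle$. Let $V$ be spanned by the top $\min(|D|,\lceil C_V\Lambda^3\rceil)$ eigenvectors of $\hat W$, where $C_V$ is a large absolute constant. The next states are $(\emptyset,P_s(\hat\theta+v))$, where $v$ runs over an $(r/8)$-net, of size $e^{O(\Lambda^3)}$, of the ball of radius $3r$ in $V$.

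**Screening.** Without screening, $D=\{1,\dots,d\}$. For Gaussian covariates we can instead start from $D=\emptyset$ and enlarge it. Consider the following pairs $(f,i)$:

- $(\psi,0)$ and $(w_\Gamma,1)$ under Rule 2, with the final $\Gamma$;
- $(\psi,0)$, $(f_1,1)$ and $(f_2,2)$ under Rule 3.

For each pair, define
$$Q_j=\|E[f\,x_jH_i]\|^2\quad(j\notin D),\qquad \eta=\epsilon^2(1+\kappa)^{-A^2}.$$
If $\sum_{j\in J}\hat Q_j>\eta$ for some pair and some $J\subset D^c$ with $|J|\le s$, we add $J$ to $D$ and restart. Such a set is found by sorting.

---

**Algorithm 1** MULTI-STAGE THRESHOLDING FOR THE ABSOLUTE LOSS

**Input:** $s$, $\epsilon$, a rule, and whether to screen.

1. Start with the single state $(\emptyset,0)$.
2. For $r=r_0,r_0/2,\dots$, up to and including the first value $r\le\epsilon$, and for each current state:
   - compute $\hat\theta$ over (2);
   - add repeated roundings of $\hat\theta$ to the list of candidates;
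   - apply the rule to obtain states for the next stage;
   - if screening is used and enlarges $D$, return to step 1.

**Output:** the list of candidates.

---

The final estimator runs Algorithm 1 on $y-\mu$ for every $\mu$ in an $\epsilon$-grid of $[-r_0,r_0]$. It returns the candidate pair with the smallest check loss on a validation sample.

**Remark 1.** *The data enter only through averages over batches. The estimator can therefore be computed from any division of the sample among machines. We make no claim about its communication cost.*

## 3. Main Results

We use the following assumptions, where $K\ge1$ is known.

(A1) $E|y|\le1$.

(A2) $E\exp(v^{\mathrm T}x)\le\exp(K^2\|v\|^2/2)$ for all $v\in\mathbb R^d$.

(A3) For every $j$ and every $j\times d$ matrix $U$ with orthonormal rows, $Ux$ has a density bounded by $K^j$.

Assumption (A1) fixes the scale of an integrable response. The response need not have a conditional density, and its conditional quantiles need not be linear or sparse.

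Assumptions (A2) and (A3) hold for $N(0,\Sigma)$ when the eigenvalues of $\Sigma$ are bounded above and away from zero. They also hold for independent centered sub-Gaussian coordinates with bounded densities [22]. They ask more of the covariates than the componentwise condition in [8], and (A3) excludes discrete covariates.

Below, $C$ and $c$ are positive constants that depend only on $K$ and $\tau$, and also on $\gamma$ in the lower bounds. Running time counts operations on real numbers.

**Theorem 1.** *Assume (A1)–(A3) and let $0<\epsilon\le1/3$. In each of the following cases there is an algorithm that returns an $\epsilon$-accurate pair $(\mu,\theta)$ with probability at least $1-1/d$.*

*(i) $\|\theta\|_0\le Cs/\epsilon$, using $Cs\epsilon^{-2}\log(d/\epsilon)$ observations and time $(d/\epsilon)^C$.*

*(ii) $\|\theta\|_0\le Cs\log^2(1/\epsilon)$, using $\epsilon^{-C}d\log d$ observations and time $(d/\epsilon)^C$. If $x\sim N(0,I_d)$, then $\epsilon^{-C}s^{3/2}\log d$ observations suffice.*

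*(iii) For $x\sim N(0,I_d)$, $\|\theta\|_0\le Cs\log(1/\epsilon)$, using $\epsilon^{-C}s^2\log d$ observations and time $d^C\exp(C\log^4(1/\epsilon))$.*

Because the response is arbitrary, the same bounds hold for other losses, including the hinge, logistic and Huber losses.

**Corollary 1.** *Assume (A2) and (A3). Let $\ell(y,\cdot)$ be convex and 1-Lipschitz, with a right derivative that can be evaluated and inverted. All parts of Theorem 1, under their respective conditions on $x$, hold without (A1) when $\epsilon$-accuracy is replaced by*
$$E[\ell(y,x^{\mathrm T}\theta)-\ell(y,x^{\mathrm T}\theta^*)]\le\epsilon\quad\text{for all $s$-sparse $\theta^*$ with }\|\theta^*\|\le1.$$

We now turn to lower bounds. A *statistical query* (SQ) algorithm adaptively chooses functions $f(y,x)\in[-1,1]$ and receives $Ef$ up to an adversarial error, whose bound is called the tolerance. Tolerance $N^{-1/2}$ models averaging over $N$ observations.

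A statistic has *degree at most $l$* if it is a sum of square-integrable functions, each depending on at most $l$ observations. This includes all polynomials of degree at most $l$. Define
$$q_\gamma(\epsilon)=\begin{cases}1/\epsilon,&1\le\gamma<3/2,\\ \log^2(1/\epsilon),&3/2\le\gamma<2,\\ \log(1/\epsilon),&\gamma\ge2.\end{cases}$$

**Theorem 2.** *Fix $\tau\in(0,1)$ and $\gamma\ge1$. There is $c>0$ such that the following holds whenever $\epsilon\le c$, $s\ge\epsilon^{-2}$ and $d\ge s^2$. Say that an algorithm succeeds if it returns an $\epsilon$-accurate pair with $\|\theta\|_0\le c\,s\,q_\gamma(\epsilon)$. There are a law $P_0$ and a finite family of laws $\mathcal P$, all with $x\sim N(0,I_d)$ and $E|y|\le1$, with these properties.*

*(i) Consider any SQ algorithm with at most $\exp(s^c)$ queries of tolerance $s^{-\gamma/2}$. For some $P\in\mathcal P$ and some admissible answers, it succeeds with probability at most $\exp(-s^c)$.*

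*(ii) Suppose an algorithm succeeds with probability at least $0.99$ on every $P\in\mathcal P$ from at most $s^\gamma$ observations. With $s$ more observations and polynomial extra time, it yields a test of $P_0$ against $\mathcal P$ with error probabilities at most $0.02$. However, every statistic $F$ of degree at most $s^c$ in $N\le2s^\gamma$ observations satisfies*
$$|E_{\mathcal P}F-E_0F|\le s^{-c}\sqrt{\operatorname{Var}_0F},$$
*where $E_{\mathcal P}$ also averages over a uniformly chosen $P\in\mathcal P$.*

**Remark 2.** *For fixed $\epsilon$ and $s^2\le d\le s^{O(1)}$, the two theorems give the table in Section 1. Theorem 2 is unconditional within its two models of computation, but it is not a lower bound for all polynomial-time algorithms. The algorithms of Theorem 1 use samples, and we do not claim that they can be run with SQ tolerance $N^{-1/2}$.*

**Remark 3.** *The idea behind Theorem 1 is as follows. Rounding costs no more than smoothing at bandwidth $\sigma$. If the smoothed fit is still noticeably worse than the best subset, then a non-negligible subpopulation has small residuals, and on it the two predictors nearly agree. By (A3), a subpopulation of probability $\epsilon$ can be very thin in only $O(\log(1/\epsilon))$ directions. So each stage either produces an accurate sparse fit or locates the best subset more precisely outside a few directions.*

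## 4. Hard Examples

In place of simulations, we describe the distributions behind Theorem 2. Let $k\ge3$ be the least integer above $2\gamma$, and let $a,b$ be independent standard normal variables. With $\mathrm{He}_i$ the orthonormal Hermite polynomials, say that a bounded function $p$ has *order $k$* if
$$\hat p(i,l):=E[p(a,b)\mathrm{He}_i(a)\mathrm{He}_l(b)]=0\qquad\text{whenever }0<i+2l<k.$$

### 4.1. Three Subpopulations

First define
$$p_-(z)=\tau+(1-\tau)I\{z>B\}-\tau I\{z<-B\}+P_B(z)I\{|z|\le1\}.$$
Here $P_B$ is the polynomial of degree at most $k$ for which $p_-(a+b)-\tau$ is orthogonal to $(a+b)^j$ for $0\le j\le k$. Its coefficients solve a linear system with a fixed invertible Gram matrix, and the right side tends to zero as $B\to\infty$. Fix $B\ge1$ so large that $\tau_0/2\le p_-\le1-\tau_0/2$ on $[-B,B]$.

Conditioning on $a+b$ maps polynomials in $(a,b)$ to polynomials of no larger degree. Hence $p_-(a+b)$ has mean $\tau$ and order $k$.

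Next, given any constant $C_0$ and small enough $\epsilon$, we construct a function $p:\mathbb R^2\to[0,1]$ of order $k$, with mean $\alpha$, together with a number $\delta\in(0,B]$ and an integer $\nu\ge2$, such that
$$p(a,b)=0\ \text{ if }a+b>\delta,\qquad \alpha\delta e^{-8\nu\delta^2}\ge C_0\epsilon,\qquad c\,q_\gamma(\epsilon)\le\nu\le1/\epsilon.\tag{3}$$
In the first two cases we specify a pair $(a',b')$ and take $p$ to be $\alpha$ times its density divided by $\varphi(a)\varphi(b)$. Then $p$ has order $k$ if $(a',b')$ matches the Gaussian moments with $i+2l<k$. Let $U_1,U_2$ be independent and uniform on $[-1,1]$.

**Case $k=3$.** Let $a'=\sqrt3U_1$ and $a'+b'=\delta U_2$. Then $Ea'=Eb'=0$ and $Ea'^2=1$. For $\delta\le1$ the density is at most $1/\delta$ and is supported in $[-3,3]^2$. We may therefore take $\alpha=c'\delta$ with an absolute constant $c'$. Now (3) holds with $\delta=C\sqrt\epsilon$ and $\nu=\lfloor\delta^{-2}\rfloor$.

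**Case $k=4$.** For $\lambda\ge2$, let $a_0$ be independent of $U_1,U_2$. It takes each of the values $\pm\lambda$ with probability $1/(3\lambda^2)$ and is zero otherwise. Put
$$a'=a_0+U_1,\qquad a'+b'=(1+U_2)/\lambda-3\lambda I\{a_0=-\lambda\}.$$
Then $a'$ is symmetric with variance one, $E(a'+b')=0$, and $E[a'(a'+b')]=1$. Thus $Eb'=E[a'b']=0$. The density is at most $\lambda$ and is supported in $[-5\lambda,5\lambda]^2$, so we may take $\alpha=e^{-C\lambda^2}$.

Let $\delta=2/\lambda$, $\nu=\lfloor\lambda^4\rfloor$ and $\lambda^2=c\Lambda$ with $c$ small. Then $\alpha\delta e^{-8\nu\delta^2}\ge\sqrt\epsilon$, and (3) follows.

**Case $k\ge5$.** Take $p=1-p_-(a+b)$, $\alpha=1-\tau$, $\delta=B$ and $\nu=\lfloor\Lambda/(16B^2)\rfloor$. Then $\alpha\delta e^{-8\nu\delta^2}\ge(1-\tau)\sqrt\epsilon$, and (3) follows.

### 4.2. The Regression Problem

Let $s'=\lfloor s/2\rfloor$. Take a block $D$ made of $s'$ groups of $\nu$ coordinates, and a disjoint block made of $s'$ groups of $s'$ coordinates. Both fit, since $\nu\le\sqrt s$ and $d\ge s^2$. Choose one coordinate uniformly from each group. This gives a set $T_1$ in the first block and a set $T_2$ in the second. Put
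$$u=\frac{\mathbf 1_{T_1}-\mathbf 1_D/\nu}{\sqrt{s'(1-1/\nu)}},\qquad v=\frac{\mathbf 1_{T_2}}{\sqrt{s'}},\qquad \beta=\frac{\mathbf 1_D/\nu}{\sqrt{s'(1-1/\nu)}}.$$
The vectors $u,v$ are orthonormal, $\|\beta\|^2=1/(\nu-1)$, and $\beta+u+v$ is $s$-sparse.

Let $x\sim N(0,I_d)$, $a=x^{\mathrm T}u$ and $b=x^{\mathrm T}v$. Given $x$, draw $\xi\in\{\pm\delta,\pm2B\}$ with probabilities
$$p_{\delta}=\tfrac{\tau_0}2p(a,b),\quad p_{-\delta}=\tfrac{\tau_0}2p(-a,-b),\quad p_{2B}=1-p_-(a+b)-p_\delta,\quad p_{-2B}=p_-(a+b)-p_{-\delta}.$$
These are nonnegative by (3) and the choice of $B$, and each has order $k$. By construction,
$$P(\xi<0)=\tau,\qquad E[a+b\mid\xi]=0,\qquad (a+b)/\xi\le1\ \text{ almost surely}.\tag{4}$$

Set $y=(x^{\mathrm T}\beta+\xi)/(3B)$, so that $E|y|\le1$. This defines a law $P_{u,v}$, and $\mathcal P$ is the family of these laws. Under $P_0$, the variable $\xi$ has the same marginal law but is independent of $x$.

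Under $P_{u,v}$, the sparse vector $\beta+u+v$ predicts exactly as well as the denser vector $\beta$. An algorithm that cannot detect $(u,v)$ must instead keep at least half of the $\nu s'$ coordinates of $\beta$.

## 5. Conclusions

Under (A1)–(A3), best subset quantile regression can be approximated in polynomial time with only polylogarithmic inflation, without any model for the response. For the standard Gaussian design, the attainable inflation drops at sample sizes $s^{3/2}$ and $s^2$, and the SQ and low-degree bounds drop at the same points.

The results have limitations. They control risk and say nothing about support recovery. The constants and the powers of $1/\epsilon$ in Theorem 1(ii) and (iii) are large, and we have not tested the method numerically. The sample sizes $s^{3/2}$ and $s^2$ are proved only for the standard Gaussian design. Part (iii) takes quasi-polynomial time in $1/\epsilon$.

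It remains open whether inflation $O(\log(1/\epsilon))$ is possible in fully polynomial time. It would also be useful to know how much communication the screening step requires in the distributed setting of [8].

## Appendix A. Proof of Theorem 1

We may assume that $\epsilon$ is below a small constant and prove accuracy $C\epsilon$, since replacing $\epsilon$ by $\epsilon/C$ changes only constants. In particular $q\ge\Lambda$ and $\epsilon^2\le\sigma\le r$ at every stage.

Until Appendix A.5 we assume (A2), (A3) and only $E|y|\le1/\epsilon$. We fix an $s$-sparse vector $\theta^*$ with $\|\theta^*\|\le r_0$.

A state is *valid* at radius $r$ if $\|\theta^*_{D\setminus S}-\bar\theta\|\le r$. The initial state is valid. For a valid state, the set $\mathcal C$ contains the ball of radius $r/(2\sqrt d)$ around $\theta^*_D$ in $\mathbb R^D$. The ellipsoid method therefore solves the convex problem to the required accuracy in polynomial time.

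### A.1. Accuracy of the Estimates

Each estimation step of a stage uses a fresh batch, shared by all states of that stage. Let $L=C\log(d/\epsilon)$ under Rules 1 and 2, and $L=C(\log d+\Lambda^4)$ under Rule 3. We require the following.

(E1) For a valid state, $R_\sigma(\hat\theta)-\min_{\mathcal C}R_\sigma$ is at most $\epsilon$ under Rule 1, and at most $\epsilon^4$ under Rules 2 and 3.

(E2) $|\hat\alpha-\alpha|\le\epsilon/2$ and $\|\hat\Sigma_\Gamma-\Sigma_\Gamma\|_{\rm op}\le\epsilon(1+\kappa)^{-A^2}/(64\kappa)$.

(E3) $\hat W$ is symmetric and $\|\hat W-W\|_{\rm op}\le\epsilon^3$.

(E4) $|\hat Q_j-Q_j|\le Q_j/2+\eta/(4s)$ for all $j\notin D$.

We give batch sizes for which each requirement fails with probability at most $Cd^2e^{-L}$, conditionally on the past. Write $d'=\max(|D|,1)$, and note that $(1+\kappa)^{A^2}\le\epsilon^{-C}$.

*Requirement (E1).* Let $\ell$ be 1-Lipschitz and let $\mathcal C$ have $\ell_1$-diameter at most $B$. With $E_n$ the average over a batch of size $n$, put
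$$X=\sup_{\theta,\theta'\in\mathcal C}\big|(E_n-E)[\ell(y-x^{\mathrm T}\theta)-\ell(y-x^{\mathrm T}\theta')]\big|.$$
Let $\varepsilon_i$ be random signs. Symmetrization, the contraction inequality [23, Theorem 4.12] and (A2) give, for $\lambda>0$,
$$Ee^{\lambda X}\le E\exp\Big(8\lambda B\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|_\infty\Big)\le2d\exp(32\lambda^2B^2K^2/n).$$
Thus $X\le CB\sqrt{L/n}$ with probability at least $1-e^{-L}$. A batch of size $Csr^2L/\epsilon^2$ suffices under Rule 1, and $Cd'L/\epsilon^8$ suffices otherwise. The same bound, applied to the $s$-sparse vectors of norm at most $r_0$, shows that exhaustive search needs no inflation at the sample size of Theorem 1(i).

*Requirement (E2).* The vector $\sqrt{w_\Gamma}\,x_D$ has sub-Gaussian marginals. Bernstein's inequality on a $1/4$-net of the sphere, together with Hoeffding's inequality for $\hat\alpha$, shows that sample means over $\epsilon^{-C}(d'+L)$ observations suffice.

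*Requirements (E3) and (E4).* Here $x$ is standard Gaussian. For any tensor $T$ and $p\ge2$, Hermite orthogonality and hypercontractivity [24, Theorem 5.10] give
$$\|\langle H_i,T\rangle\|_{L^2}\le\sqrt{i!}\,\|T\|,\qquad \|\langle H_i,T\rangle\|_{L^p}\le p^{i/2}\sqrt{i!}\,\|T\|.\tag{A.1}$$

Suppose $Z,Z'\in\mathbb R^l$ have second moment matrices at most $CI$. Take their sample means on two independent batches of size $n$. The inner product of these means is unbiased for $\langle EZ,EZ'\rangle$, and its variance is at most $C(\|EZ\|^2+\|EZ'\|^2)/n+Cl/n^2$. The median of $CL$ independent copies therefore has error at most
$$C\big\{(\|EZ\|+\|EZ'\|)/\sqrt n+\sqrt l/n\big\}\tag{A.2}$$
with probability at least $1-e^{-L}$. All our weights are bounded by one, so by (A.1) this applies to $Z_j$ and to $fx_jH_i$.

For $W$ we have $l\le3d'^2$, and $\operatorname{tr}W\le C$ by (A.1). Summing the squares of (A.2) over all entries gives
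$$\|\hat W-W\|\le C\big(\sqrt{d'/n}+d'^2/n\big).$$
After symmetrizing $\hat W$, a batch of size $\epsilon^{-C}d'^2L$ gives (E3).

For $Q_j$ we have $l\le d'^i$, and (A.2) is at most $Q_j/2+Cd'^{i/2}/n$. A batch of size $\epsilon^{-C}s\,d'^{i/2}L$ gives (E4).

From now on we assume (E1)–(E4).

### A.2. Rounding

**Lemma A1.** *Every retained draw has $\|\tilde\theta\|_0\le|S|+s+3m$ and $\|\tilde\theta\|\le3r_0$. With probability at least $c\epsilon^2$, a draw is retained and satisfies $R(\tilde\theta)\le R_\sigma(\hat\theta)+C\epsilon$.*

**Proof.** Let $v=\hat\theta_{D\setminus S}-\bar\theta$ and $\zeta=\tilde\theta-\hat\theta$. Then $\|v\|_1\le m\delta$ and $m\delta^2\le\sigma^2/(16K^2)$. A retained draw has the stated sparsity, and $\|\zeta\|^2\le3m\delta^2+\delta\|v\|_1\le\sigma^2$.

The number of nonzero rounded entries is a sum of independent indicators with mean at most $m$. A draw is therefore discarded with probability at most $e^{(e-1)m-3m}\le e^{-m}\le\epsilon^{64}$.

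Let $\zeta'$ be an independent copy of $\zeta$. The vector $\zeta-\zeta'$ has independent symmetric entries in $\{0,\pm\delta\}$, and its support $J$ has $E|J|\le2m$. A random sign equals $\sqrt{\pi/2}\,E[g\mid\operatorname{sign}g]$. Applying Jensen's inequality, first to introduce $\zeta'$ and then to replace the signs by Gaussians, gives
$$ER(\tilde\theta)\le E\,\ell_\varsigma(y-x^{\mathrm T}\hat\theta)\le R_\sigma(\hat\theta)+E(\varsigma-\sigma)_+,\qquad \varsigma=\sqrt{\pi/2}\,\delta\|x_J\|.$$

Put $X=\|x_J\|^2/(4K^2)$. Integrating (A2) against a Gaussian vector gives $E[e^X\mid J]\le2^{|J|/2}$, and hence $Ee^X\le e^{2m(\sqrt2-1)}\le e^m$. Since $\varsigma^2\le\sigma^2X/(2m)$,
$$E(\varsigma-\sigma)_+\le\sigma Ee^{X-2m}\le\sigma e^{-m}\le C\epsilon.$$

Finally, $R$ is $K$-Lipschitz and $E\|\zeta\|^2\le m\delta^2$, so $\operatorname{Var}R(\tilde\theta)\le C$. By Cantelli's inequality, $R(\tilde\theta)\le ER(\tilde\theta)+\epsilon$ with probability at least $\epsilon^2/(C+\epsilon^2)$. Subtracting the probability of discarding completes the proof. □

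The algorithm makes $\lceil CL/\epsilon^2\rceil$ draws for each state.

### A.3. Screening

Let $b=x^{\mathrm T}\theta^*_{D^c}$, which is zero when screening is not used.

**Lemma A2.** *Let $x\sim N(0,I_d)$. There are at most $\epsilon^{-C}$ restarts. If a state causes no restart, then each of its pairs $(f,i)$ satisfies*
$$\big|E[f\,\langle H_i,u^{\otimes i}\rangle\,b]\big|\le r_0\sqrt{3\eta}\,\|u\|^i\qquad\text{for all }u\in\mathbb R^D.\tag{A.3}$$

**Proof.** If there is no restart, (E4) gives $\sum_{j\in J}Q_j\le3\eta$ for $J=\operatorname{supp}(\theta^*)\setminus D$. Then (A.3) follows from the Cauchy–Schwarz inequality.

Let $F_D(v)=P(y\le v\mid x_D)$ and $\Psi(D)=\int\operatorname{Var}F_D(v)\,dv$. Then
$$0\le\Psi(D)\le\int P(y\le v)P(y>v)\,dv\le E|y|\le1/\epsilon.$$
Suppose a restart replaces $D$ by $D'=D\cup J$. By (E4), $\sum_{j\in J}Q_j\ge\eta/2$ for some pair $(f,i)$.

Each of our weights $f$ is a function of $(x_D,y)$ that is Lipschitz in $y$. Its derivative in $y$ is integrable, and $\int(\partial_yf)^2dy\le C/\sigma$ for every $x_D$. Integration by parts gives
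$$U:=E[f\mid x_{D'}]-E[f\mid x_D]=-\int\partial_yf(x_D,v)\,\{F_{D'}(v)-F_D(v)\}\,dv.$$
Hence $EU^2\le C\sigma^{-1}\{\Psi(D')-\Psi(D)\}$.

For $j\in J$, the variable $x_j$ is centered and independent of $x_D$, so $E[fx_jH_i]=E[Ux_jH_i]$. If $\sum_j\|T_j\|^2=1$, then $E(\sum_{j\in J}x_j\langle H_i,T_j\rangle)^2\le2$ by (A.1). By duality, $\sum_{j\in J}Q_j\le2EU^2$. Thus each restart raises $\Psi$ by at least $c\sigma\eta\ge\epsilon^C$. □

We stop the algorithm if this bound on restarts is exceeded. With screening, we then always have $|D|\le s\epsilon^{-C}$.

### A.4. Each Stage Succeeds or Halves the Radius

**Lemma A3.** *Consider a valid state that causes no restart, and let $G=R_\sigma(\hat\theta)-R(\theta^*)$. Either $G\le C\epsilon$, or one of its next states is valid at radius $r/2$. At the last stage, $G\le C\epsilon$.*

**Proof.** Put $\Delta=\theta^*_D-\hat\theta$ and $z=x^{\mathrm T}\Delta$.

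**Rule 1.** The function $\beta_\sigma(v)=\ell_\sigma(v)-|v|=2E(\sigma g-|v|)_+$ is nonincreasing in $|v|$. It is bounded by $\sigma$ and has integral $\sigma^2$. The function $\ell_\sigma$ is increasing in $|v|$, and $|v_1|+|v_2|=\max(|v_1+v_2|,|v_1-v_2|)$. Therefore
$$\ell_\sigma\Big(\frac{v_1+v_2}2\Big)\le\frac{|v_1|+|v_2|}2+\beta_\sigma\Big(\frac{v_1-v_2}2\Big).$$
Apply this to the residuals of $\hat\theta$ and $\theta^*$. The midpoint of these two vectors lies in $\mathcal C$, and $R\le R_\sigma$. So (E1) and (A3) give
$$G\le2\epsilon+2E\beta_\sigma(z/2)\le2\epsilon+\min\{2\sigma,\ 4K\sigma^2/\|\Delta\|\}.$$
Since $\sigma^2=\epsilon r^2$, this is at most $C\epsilon$ if $r\le\epsilon$ or $\|\Delta\|>r/4$. Otherwise $\|P_s\hat\theta-\theta^*\|\le2\|\Delta\|\le r/2$.

**An inequality for Rules 2 and 3.** We have $\ell_\sigma(\sigma t)=\sigma t\psi+2\sigma\varphi(t)$, $\ell_\sigma'(\sigma t)=\psi$, and $\ell_\sigma''\le1/\sigma$. By (E1), for $0<\lambda\le1$,
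$$-\epsilon^4\le R_\sigma(\hat\theta+\lambda\Delta)-R_\sigma(\hat\theta)\le-\lambda E[\psi z]+C\lambda^2/\sigma.$$
Taking $\lambda=\epsilon\sigma$ gives $E[\psi z]\le C\epsilon$.

Let $h$ be a random variable and $\mathcal E$ an event such that
$$|\psi-h|\le1\text{ outside }\mathcal E,\qquad P(\mathcal E)\le2\epsilon^2,\qquad \|(1+|t|)h\|_{L^4}\le C.\tag{A.4}$$
The residual of $\theta^*$ is $r^*=\sigma t-z-b$. We have $(\psi-h)r^*\le|r^*|+|hr^*|I_{\mathcal E}$. Since $\|hr^*\|_{L^2}\le C$, the last term has mean at most $C\epsilon$. Taking expectations yields
$$G\le2\sigma E\varphi(t)+\sigma E|th|-E[hz]+|E[\psi b]|+|E[hb]|+C\epsilon.\tag{A.5}$$
By (A.3), $|E[\psi b]|\le C\epsilon$. The choice $h=0$ thus gives
$$G\le2\sigma E\varphi(t)+C\epsilon,\tag{A.6}$$
which settles the last stage.

**Rule 2.** The normal tail bounds $2\varphi(t)\le(1+|t|)w$ and $w\le e^{-t^2/2}$ give
$$2E\varphi(t)\le E[(1+|t|)w]\le2A\alpha+C\epsilon.\tag{A.7}$$
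Since $\sigma A\le r_0$, (A.6) gives $G\le C\epsilon$ when $\alpha<\epsilon$. Assume $\alpha\ge\epsilon$, and write $x$ for $x_D$ in quadratic forms.

*Step (a) stops before its cap.* Each update multiplies $\det(I+\Gamma)$ by $1+\kappa$. Hence $v^{\mathrm T}Mv=1$ implies $\|v\|^2\le(1+\kappa)^{A^2}$. By (E2), a vector used in an update has $v^{\mathrm T}\Sigma_\Gamma v\le\alpha/(8\kappa)$. By concavity of the logarithm, the update raises
$$E\big[w\log(1+x^{\mathrm T}\Gamma x/A^2)\big]$$
by at most $\kappa v^{\mathrm T}\Sigma_\Gamma v/A^2\le\alpha/(8A^2)$.

Suppose $A^2$ updates occur. Then this expectation is at most $\alpha/8$. Markov's inequality and $w\le1$ give $P(x^{\mathrm T}\Gamma x\le A^2)\ge\alpha/2$.

On the other hand, $\Gamma$ has at most $A^2$ nonzero eigenvalues $\gamma_i$. Apply (A3) to the eigenvectors with $\gamma_i>2\pi K^2$. This gives
$$Ee^{-x^{\mathrm T}\Gamma x/2}\le\prod_i\min\Big(1,\frac{2\pi K^2}{\gamma_i}\Big)^{1/2}\le\prod_i\Big(\frac{1+2\pi K^2}{1+\gamma_i}\Big)^{1/2}\le e^{-3A^2/2}.$$
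So $P(x^{\mathrm T}\Gamma x\le A^2)\le e^{-A^2}<\epsilon/2$, a contradiction. The loop therefore ends because no suitable $v$ exists, and (E2) gives
$$\Sigma_\Gamma\succeq\frac{\alpha}{64\kappa}M.\tag{A.8}$$

*Localization.* Let $r_1=(\Delta^{\mathrm T}M\Delta)^{1/2}$. We show that $G\le C\epsilon$ or $r_1\le r/10$. We may assume $r_1>0$. Set
$$u=\Delta/r_1,\qquad h=\frac{w_\Gamma\,x^{\mathrm T}u}{2A},\qquad \mathcal E=\{|x^{\mathrm T}Mu|>A\}.$$
We have $u=Mu+\Gamma Mu$, $\|Mu\|\le1$ and $M\Gamma M\preceq M$. Thus $|x^{\mathrm T}u|\le|x^{\mathrm T}Mu|+(x^{\mathrm T}\Gamma x)^{1/2}$. Since $\sqrt v/(1+v/A^2)\le A/2$ for $v\ge0$,
$$|h|\le w\Big(\frac14+\frac{|x^{\mathrm T}Mu|}{2A}\Big).$$
In particular $|h|\le w=1-|\psi|$ outside $\mathcal E$, and (A.4) follows from (A2).

Now $E|th|\le2A\alpha+C\epsilon$ by (A.7), $|E[hb]|\le C\epsilon$ by (A.3), and $E[hz]\ge\alpha r_1/(128\kappa A)$ by (A.8). So (A.5) becomes
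$$G\le\alpha\Big(4\sigma A-\frac{r_1}{128\kappa A}\Big)+C\epsilon.$$
Either $G\le C\epsilon$, or $r_1\le512\kappa A^2\sigma=r/10$. Assume the latter.

*Steps (b) and (c).* From here on, $S$ is the new set. The form $v^{\mathrm T}M^Sv$ is the minimum of the quadratic form of $M$ over all extensions of $v$ to $D$. Hence $0\prec M^S\preceq I$ and $\|M^S\Delta_{D\setminus S}\|\le r_1$.

Adding $j$ to $S$ divides $\det M^S$ by $M^S_{jj}$, so it multiplies the determinant by at least $e^{1/(12s)}$. The determinant starts at no less than $(1+\kappa)^{-A^2}$ and never exceeds one. Thus, whatever the data,
$$|S|\le12sA^2\log(1+\kappa)\le Cs\Lambda.\tag{A.9}$$

After step (b), $I-M^S$ is positive semidefinite with diagonal entries at most $1/(12s)$. By the trace bound, its principal submatrices of size at most $3s$ have operator norm at most $1/4$.

Let $\vartheta=\theta^*_{D\setminus S}$. In one IHT step, the vector $v$ that is thresholded satisfies
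$$v-\vartheta=(I-M^S)(\bar\theta-\vartheta)-M^S\Delta_{D\setminus S}.$$
Let $J=\operatorname{supp}(P_sv)\cup\operatorname{supp}(\vartheta)$. Since $P_sv$ is a best $s$-sparse approximation of $v_J$,
$$\|P_sv-\vartheta\|\le2\|(v-\vartheta)_J\|\le\tfrac12\|\bar\theta-\vartheta\|+2r_1.$$
The final error is at most $r/10+4r_1\le r/2$, so the next state is valid.

**Rule 3.** Now let $\alpha=Ef_1$. Since $2\varphi(t)=4(A+|t|)f_1$, we have $2E\varphi(t)\le8A\alpha+C\epsilon$. By (A.6) we may again assume $\alpha\ge\epsilon$.

We have $|f_2|\le f_1\le1$. Hölder's inequality and (A.1) with $p=2+\Lambda$ give, for $f\in\{f_1,f_2\}$ and $i\le3$,
$$\|E[fH_i]\|\le C\alpha^{1-1/p}p^{3/2}\le C\alpha\Lambda^{3/2}.$$
Therefore $\operatorname{tr}W\le C\alpha^2\Lambda^3$. By (E3) and Weyl's inequality, for large $C_V$ every unit vector $u\perp V$ satisfies
$$u^{\mathrm T}Wu\le\frac{\operatorname{tr}W}{C_V\Lambda^3}+2\epsilon^3\le\Big(\frac\alpha{200}\Big)^2.\tag{A.10}$$

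Write the projection of $\Delta$ on $V^\perp$ as $r_1u$ with $\|u\|=1$. We show that $G\le C\epsilon$ or $r_1\le r/8$, and we may assume $r_1>0$. Put
$$a=x^{\mathrm T}u,\qquad h=f_1a+f_2(a^2-1),\qquad \mathcal E=\{|a|>A\}.$$

We check (A.4). Outside $\mathcal E$ we have $|h|\le(1+|t|)\varphi(t)/2<0.27$. If $|t|\le1$, then $w>0.31$, so $|\psi-h|\le1$. If $t>1$, then $\psi-h\ge-1$, and minimizing over $a$ gives
$$h\ge-\frac{f_1^2}{4f_2}-f_2\ge-\frac{\varphi(t)}{8t}-\frac{\varphi(t)}{2t}\ge-w.$$
Thus $\psi-h\le1$. The case $t<-1$ follows by changing the signs of $t$ and $a$. The other two conditions in (A.4) are immediate.

Next, use the identities
$$az=r_1+\langle H_2,u\otimes\Delta\rangle,\qquad (a^2-1)z=2r_1a+\langle H_3,u\otimes u\otimes\Delta\rangle.$$
By (A.10) and $r_1\le\|\Delta\|\le3r$,
$$E[hz]\ge\alpha r_1-4\|\Delta\|\alpha/200\ge\alpha(r_1-0.06r).$$
Also by (A.10), $E[f_1a^2]\le2\alpha$. As $|h|\le2f_1(1+a^2)$, this gives $E|th|\le6A\alpha+C\epsilon$. Finally, $|E[hb]|\le C\epsilon$ by (A.3). So (A.5) yields
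$$G\le\alpha(14\sigma A+0.06r-r_1)+C\epsilon.$$

Since $14\sigma A=0.05r$, either $G\le C\epsilon$ or $r_1\le r/8$. In the latter case some net point $v$ has $\|\hat\theta+v-\theta^*_D\|\le r/4$. Then $\|P_s(\hat\theta+v)-\theta^*_D\|\le r/2$. □

### A.5. Completion of the Proof

There are $O(\Lambda)$ stages between restarts. The total number of states is at most $\epsilon^{-C}$ under Rules 1 and 2, and at most $e^{C\Lambda^4}$ under Rule 3. By the choice of $L$ and a union bound, with probability at least $1-1/(2d)$, (E1)–(E4) always hold and every processed state has a draw as in Lemma A1.

On this event, Lemma A2 shows that some pass ends without a restart. In that pass, Lemma A3 and induction over the stages give a state with $G\le C\epsilon$. Hence the list contains a vector with
$$R(\tilde\theta)\le R(\theta^*)+C\epsilon.\tag{A.11}$$
By Lemma A1 and (A.9), every listed vector has norm at most $3r_0$ and at most $Csq$ nonzero entries, whatever the data.

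Under Rule 1, the batch sizes form a geometric series with sum $CsL/\epsilon^2$. Under the other rules there are at most $\epsilon^{-C}$ batches. By Appendix A.1 and the bound on $|D|$, each has size at most:

- $\epsilon^{-C}dL$ for Rule 2 without screening;
- $\epsilon^{-C}s^{3/2}L$ for Rule 2 with screening;
- $\epsilon^{-C}s^2L$ for Rule 3 with screening.

In all cases $L\le\epsilon^{-C}\log d$. The work per state is $(d/\epsilon)^C$, apart from listing the net in Rule 3, for which a scaled integer lattice can be used. This gives the stated sample sizes and running times.

**Proof of Theorem 1.** Any pair with $\mathcal L(\mu,\theta)\le\mathcal L(0,0)\le1$ has $E|\mu+x^{\mathrm T}\theta|\le2/\tau_0$. Hence $|\mu|\le2/\tau_0$ and $E|x^{\mathrm T}\theta|\le4/\tau_0$. By (A3), $E|x^{\mathrm T}\theta|\ge\|\theta\|/(4K)$. So a minimizer $(\mu^*,\theta^*)$ exists, with $|\mu^*|\le r_0$ and $\|\theta^*\|\le r_0$.

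Run Algorithm 1 for all grid values $\mu$, using the same data. Apply (A.11) to the value nearest $\mu^*$, noting that $E|y-\mu|\le1/\epsilon$. By (1), some candidate pair is $C\epsilon$-accurate.

For every candidate, $\rho_\tau(y-\mu-x^{\mathrm T}\theta)-\rho_\tau(y)$ is bounded in absolute value by $|\mu+x^{\mathrm T}\theta|$, and is therefore sub-Gaussian. Validation on $CL/\epsilon^2$ new observations selects a $C\epsilon$-accurate pair, except with further probability $1/(2d)$. □

**Proof of Corollary 1.** Given $y$, draw $y'\in[-1/\epsilon,1/\epsilon]$, independently of $x$, with
$$P(y'\le v\mid y)=\tfrac12\{1+\partial_v^+\ell(y,v)\},\qquad -1/\epsilon\le v<1/\epsilon.$$
The functions $E[\,|y'-v|-|y'|\mid y]$ and $\ell(y,v)-\ell(y,0)$ vanish at zero and have the same right derivative on this interval. Both are 1-Lipschitz. They therefore differ everywhere by at most $2(|v|-1/\epsilon)_+\le\epsilon v^2$.

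Thus the two risks agree, up to an additive constant and an error $C\epsilon$, on $\|\theta\|\le3r_0$. Apply (A.11) to $(y',x)$, with $\theta^*$ the best competitor for $\ell$, and validate as above. □

## Appendix B. Proof of Theorem 2

We use the laws of Section 4. To simplify formulas, multiply $y$, $\mu$ and $\theta$ by $3B$. Then $y=x^{\mathrm T}\beta+\xi$, and the target accuracy is $3B\epsilon$. Let $\mathcal L^0=E\rho_\tau(\xi)$. By (3), for small $c$ a successful output has at most $\nu s'/2$ nonzero entries. Since $s\ge\epsilon^{-2}$, we may assume that $s$ is large.

**The risk gap.** Under $P_{u,v}$, (4) gives
$$\mathcal L^*_s\le E\rho_\tau(\xi-a-b)=E[(\xi-a-b)(\tau-I\{\xi<0\})]=\mathcal L^0.$$

Now let $\|\theta\|_0\le\nu s'/2$. Then $\sigma^2:=\|\theta-\beta\|^2\ge1/(2\nu)$. Under $P_0$, the variable $X=\mu+x^{\mathrm T}(\theta-\beta)\sim N(\mu,\sigma^2)$ is independent of $\xi$. Since $P(\xi<0)=\tau$,
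$$E_0\rho_\tau(\xi-X)-\mathcal L^0=E_0\big[(X-\xi)_+I\{\xi>0\}+(\xi-X)_+I\{\xi<0\}\big].$$
Keep only the event $\xi=\delta$ if $\mu\ge0$, and only $\xi=-\delta$ otherwise. Using $P(g>t)\ge ce^{-t^2}$ for $t\ge0$, the right side is at least
$$\frac{\tau_0\alpha}2E(\sigma g-\delta)_+\ge\frac{\tau_0\alpha\delta}2P\big(g>2\delta\sqrt{2\nu}\big)\ge c\,\alpha\delta e^{-8\nu\delta^2}\ge63B\epsilon,$$
once $C_0$ in (3) is large enough.

Define
$$f_{\mu,\theta}=\frac{\rho_\tau(y-\mu-x^{\mathrm T}\theta)-\rho_\tau(x^{\mathrm T}\beta-\mu-x^{\mathrm T}\theta)}{3B}.$$
It lies in $[-1,1]$ almost surely under all our laws, and we clip it elsewhere. The subtracted term has the same mean under all of them. Therefore
$$(\mu,\theta)\text{ is successful for }P_{u,v}\ \Longrightarrow\ E_0f_{\mu,\theta}-E_{u,v}f_{\mu,\theta}\ge20\epsilon.\tag{B.1}$$

**Correlations.** Let $\pi_j=P(\xi=j)$. The likelihood ratio of $P_{u,v}$ to $P_0$ is $L_{u,v}=p_\xi(x^{\mathrm T}u,x^{\mathrm T}v)/\pi_\xi$. Take two independent draws $(u,v)$ and $(u',v')$. The two blocks of coordinates are disjoint and each $p_j$ has order $k$. The Hermite expansion therefore gives
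$$\chi:=E_0[L_{u,v}L_{u',v'}]-1=\sum_j\frac1{\pi_j}\sum_{i+2l\ge k}\hat p_j(i,l)^2\,(u^{\mathrm T}u')^i(v^{\mathrm T}v')^l.$$
Put $\omega=\max\{|u^{\mathrm T}u'|,(v^{\mathrm T}v')^{1/2}\}\le1$. There are four labels and $Ep_j^2\le\pi_j$, so $|\chi|\le4\omega^k$.

The inner products are
$$u^{\mathrm T}u'=\frac{|T_1\cap T_1'|-s'/\nu}{s'(1-1/\nu)},\qquad v^{\mathrm T}v'=\frac{|T_2\cap T_2'|}{s'}.$$
The two overlaps are binomial with parameters $(s',1/\nu)$ and $(s',1/s')$. Apply Hoeffding's inequality to the first, and the bound $E\exp|T_2\cap T_2'|\le e^{e-1}$ to the second. We obtain
$$|\chi|\le4\omega^k,\qquad P(\omega>t)\le8e^{-s't^2/2}.\tag{B.2}$$
Let $c_1=1-2\gamma/k>0$ and take $c\le c_1/4$.

**Part (i).** Let $N=s^\gamma$ and fix a query $f$. Let $\mathcal G$ be the set of $(u,v)$ with $E_{u,v}f-E_0f>N^{-1/2}$, and let $\pi$ be its probability. If $\pi>0$, the Cauchy–Schwarz inequality and (B.2) give
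$$\frac1N\le E[\chi\mid\mathcal G\times\mathcal G]\le\frac1{2N}+\frac{4P(\omega>(8N)^{-1/k})}{\pi^2}.$$
Hence $\pi^2\le64N\exp\{-s'(8N)^{-2/k}/2\}$, and so $\pi\le\exp(-s^{c_1/2})$. The same bound holds for $-f$.

Let the oracle answer $E_0f$ whenever that answer is admissible. Fix the algorithm's random bits and run it with the answers $E_0f$. This determines its queries and an output $(\mu,\theta)$, none of which depend on $(u,v)$. Append $f_{\mu,\theta}$ to the queries.

Outside a set of $(u,v)$ of probability at most
$$2(\exp(s^c)+1)\exp(-s^{c_1/2})\le\exp(-s^c),$$
all these queries satisfy $|E_{u,v}f-E_0f|\le s^{-\gamma/2}\le\epsilon$. For such $(u,v)$ the algorithm returns this same output, which fails by (B.1). Averaging over the random bits proves (i).

**Part (ii).** Run the algorithm to obtain $(\mu,\theta)$, and average $f_{\mu,\theta}$ over $s$ new observations. Reject $P_0$ if the average is below $E_0f_{\mu,\theta}-10\epsilon$; this null mean is an explicit Gaussian integral. By (B.1), Chebyshev's inequality and $s\epsilon^2\ge1$, both error probabilities are at most $0.02$.

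For the degree bound, expand the likelihood ratio of $N$ observations as
$$\prod_{i=1}^NL_{u,v}(y_i,x_i)=\sum_{J\subset\{1,\dots,N\}}\ \prod_{i\in J}\big(L_{u,v}(y_i,x_i)-1\big),$$
and average over $(u,v)$. The terms for different $J$ are orthogonal under $P_0$. The term for $J$ has squared norm $E\chi^{|J|}$, and it is orthogonal to $F$ when $|J|>s^c$. Thus
$$|E_{\mathcal P}F-E_0F|^2\le\operatorname{Var}_0F\sum_{1\le j\le s^c}\binom NjE\chi^j.$$
By (B.2), $E|\chi|^j\le(Cj/s)^{kj/2}$. Since $N\le2s^\gamma$, the $j$th term of the sum is at most $(Cs^{-k(c_1-c)/2})^j$. For large $s$ the sum is at most $s^{-2c}$, which proves (ii). □
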